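# Insensitivity of Randomized Job Assignment in Heterogeneous Clusters of Shared Servers with Log-Convex Job Size Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ processor sharing servers of $M$ different speeds, fed by a Poisson stream of jobs. Each job samples a fixed number of servers of every type and joins the best one, according to either of two schemes of Mukhopadhyay, Karthik and Mazumdar. Those authors determined the stationary behaviour as $N\to\infty$ for exponential job sizes and suggested that it depends on the job size distribution only through its mean.

We prove this, at every load below capacity, for all job size distributions with a log-convex density and a finite mean. The class contains all finite-mean mixtures of exponentials, including laws of infinite variance. For this class the equilibrium of the mean field attracts every initial law with finite mean occupancy and workload, stationary servers are asymptotically independent in total variation, and the mean sojourn time converges to the same limit as in the exponential case. The proof represents job sizes by hidden timers, in terms of which the system is monotone.

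## 1. Introduction

A dispatcher must assign each arriving job to one of many processor sharing (PS) servers, after inspecting only a few of them. For exponential job sizes, the performance of a large system of this kind is described by the equilibrium of a system of differential equations. This paper asks whether the same equilibrium describes the system when job sizes are far from exponential.

### 1.1. Motivation

Job sizes in computer systems are highly variable. They are often modelled by hyperexponential laws with many phases, or by Weibull and Pareto laws. A single PS server with Poisson input is *insensitive*: its stationary occupancy depends on the job size law only through the mean. Routing that depends on the occupancies of other servers does not in general preserve this property.

Insensitivity would be restored in the limit $N\to\infty$ if the servers became independent in stationarity. Independence over bounded time intervals is easy to prove. The difficulty is to control the system over unbounded times, where the usual tool is monotonicity. Under PS, an extra job slows the ageing of all the other jobs at its server, and this breaks the natural couplings based on ages or phases.

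### 1.2. Related literature

For identical servers and exponential job sizes, the scheme SQ($d$), which joins the shortest of $d$ sampled queues, was analyzed in [18, 11, 7]. Mukhopadhyay, Karthik and Mazumdar [12] introduced the two heterogeneous schemes studied here. For exponential sizes they obtained stability, global attraction of the mean field equilibrium, convergence of the stationary laws and propagation of chaos. Their Remark 5.1 proposes the extension to general sizes, supported by simulation.

Bramson, Lu and Prabhakar [3] formulated asymptotic independence in stationarity as an ansatz. In [4] they proved it for SQ($d$) with first come first served service and decreasing hazard rates. For other disciplines, including PS, they proved it at sufficiently small arrival rates under a second moment condition. Bramson [2] proved stability of shortest queue networks with general job sizes.

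Vasantam, Mukhopadhyay and Mazumdar [17] derived the mean field of SQ($d$) with PS servers and general sizes, and showed that its fixed point is insensitive. This does not identify the limit of the stationary laws. Van Houdt [16] proved global attraction for several mean field models with hyperexponential sizes by changing the phase representation.

The closest result is due to Kielanski and Van Houdt [9]. They proved global attraction and asymptotic insensitivity for identical PS servers with hyperexponential sizes **of order two**. To our knowledge, this is the largest class for which the PS problem had been settled at all loads.

### 1.3. Main results

Suppose that the load is below capacity and that the job size law has a finite mean and a log-convex density. We prove the following for both schemes of [12], for any number of types and any fixed sample sizes.

- The mean field converges to the equilibrium of the exponential model, from every initial law with finite mean occupancy and workload (Theorem 5.2).
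- In stationarity, the joint state of any fixed number of servers, including residual job sizes, converges in total variation to an explicit product law. From the empty state, the mean field approximation of the occupancies holds uniformly in time (Theorem 5.3).
- All moments of the stationary occupancy are bounded in $N$, and the mean sojourn time converges to an insensitive limit (Theorem 6.1).

The class contains hyperexponential laws of every order, Weibull and gamma laws with shape at most one, and the Pareto laws with tail $(1+x)^{-\alpha}$, $\alpha>1$. For $M=1$ the results prove the ansatz of [3] for PS within this class. Stability (Theorem 3.1) needs only a finite mean.

The main new step is the coupling of Proposition 4.1. The idea of seeking a representation that restores monotonicity comes from [16, 9]. Comparing a monotone system with one started empty follows [4]; see also [14]. Our timers are a form of the random cutouts of [10, 6], and their link with log-convex renewal sequences goes back to Kendall [8].

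### 1.4. Organization

Section 2 defines the model, Section 3 proves stability, and Section 4 constructs the monotone coupling. Section 5 treats the mean field and the stationary limit, and Section 6 the mean sojourn time. Section 7 concludes. Technical proofs are in the appendices.

## 2. Model and notations

There are $N$ PS servers, of which $N\gamma_j$ have type $j\in\{1,\dots,M\}$ and capacity $C_j$. Here $\gamma_j>0$ and $0<C_1\le\dots\le C_M$. Jobs arrive as a Poisson process of rate $N\lambda$. Their sizes are independent, with law $G$ on $(0,\infty)$ and finite mean $1/\mu$. Put $\bar C=\sum_j\gamma_jC_j$. Throughout we assume
$$\rho=\frac{\lambda}{\mu\bar C}<1 .$$
Results marked (LC) also use the following assumption.

**(LC)** $G$ has a positive density $g$ on $(0,\infty)$, and $\log g$ is convex.

Each arrival samples $d_j\ge1$ servers of each type $j$, uniformly without replacement.

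### 2.1. Scheme 1

The job joins the sampled server with the fewest jobs. Ties between types go to the largest type index, and ties within a type are broken uniformly. For this scheme we set $b_j=1$.

### 2.2. Scheme 2

The job joins the sampled server with the largest capacity per job, with the same tie rules. For this scheme we set $b_j=C_j/C_1$.

Under either scheme, the job therefore minimizes the ratio of occupancy to $b_j$, and $1\le b_1\le\dots\le b_M$.

### 2.3. Notations

The state $X_i(t)$ of server $i$ is the unordered list of its residual job sizes. Its length is $q_i(t)$ and its sum is $W_i(t)$. We write $C_{(i)}$ and $b_{(i)}$ for the parameters of server $i$. For a set $A$ of servers, $X_A$ and $q_A$ are the corresponding vectors. A *fixed set* $A$ has a number of servers of each type that does not depend on $N$.

Let $\bar{\mathcal U}$ be the set of sequences $1=u_0\ge u_1\ge\dots\ge0$. On $\bar{\mathcal U}^M$ we use the coordinatewise order and the norm $\|\mathbf u\|=\sup_{j,n}|u_n^{(j)}|$. The element $\mathbf x_N(t)\in\bar{\mathcal U}^M$ records the fraction of type $j$ servers that hold at least $n$ jobs.

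Each server is sampled at rate at most $\Lambda=\lambda\max_jd_j/\gamma_j$. A *type $j$ queue with rates $\alpha$* is a single PS server of capacity $C_j$ that receives jobs of law $G$ at rate $\alpha_n(t)\le\Lambda$ while it holds $n$ jobs.

We write $d_{TV}$ for the total variation distance between laws and $S$ for a job size. The letter $K$ denotes constants that do not depend on $N$, on time, or on the approximation parameter $h$ of Section 4.

## 3. Stability analysis

**Theorem 3.1.** *For any $G$ with finite mean and $\rho<1$, the system has a unique stationary law $\pi_N$ and converges to it in total variation from every initial state. Moreover, for each $\varepsilon>0$ there is $H$, independent of $N$ and of the initial state, such that*
$$\limsup_{T\to\infty}\frac1T\int_0^T\frac1N\sum_i\mathbb P(W_i(t)>H)\,dt\le\varepsilon.\tag{3.1}$$
*The same $H$ serves any uniformly integrable family of laws $G$ whose loads are bounded away from one.*

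*Proof.* For $\theta\ge1$, call server $i$ *$\theta$-high* if $q_i\ge\theta b_{(i)}$. Let $\zeta_\theta(t)$ be the fraction of the total capacity $N\bar C$ that belongs to such servers. Call a job $\theta$-high if it joins a $\theta$-high server. This requires all its sampled servers to be $\theta$-high, so its conditional probability is at most $\zeta_\theta(t-)$.

Consider the jobs present at server $i$ that are neither initial nor $\theta$-high. The last of them to arrive found all the others there, so there are at most $\theta b_{(i)}+1\le2\theta b_{(i)}$ of them. Put $\Gamma=4/(1-\rho)$. A $\Gamma\theta$-high server thus gives at least the fraction $1-2/\Gamma=(1+\rho)/2$ of its capacity to initial or $\theta$-high jobs. Comparing work done with work brought,
$$\frac{1+\rho}{2}\int_0^T\mathbb E\zeta_{\Gamma\theta}\,dt\le\frac{\sum_iW_i(0)}{N\bar C}+\rho\int_0^T\mathbb E\zeta_\theta\,dt .$$
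For $\theta=\Gamma^l$, the upper time average of $\mathbb E\zeta_\theta$ is therefore at most $(2\rho/(1+\rho))^l$.

Suppose server $i$ is not $\theta$-high and $W_i>\theta b_MR$. Then it serves a job of size above $R$ at rate at least $C_{(i)}/(\theta b_M)$. Such jobs bring work at mean rate $N\lambda\,\mathbb E[S;S>R]$. Hence the upper time average of $\sum_iC_{(i)}\mathbb P(W_i>\theta b_MR)/(N\bar C)$ is at most
$$\Big(\frac{2\rho}{1+\rho}\Big)^l+\frac{\theta b_M\lambda}{\bar C}\,\mathbb E[S;S>R].$$
Choosing first $l$ and then $R$ proves (3.1) and its uniformity.

Let $\tau$ be the hitting time of the empty state, and let $B_t=\{\max_iW_i(t)\le H\}$. On $B_t$, the system is empty at time $t+H/C_1$ with conditional probability at least $c=e^{-N\lambda H/C_1}$. So $c\,\mathbb P(\tau>t,B_t)\le\mathbb P(t<\tau<\infty)\to0$, which gives
$$\mathbb P(\tau=\infty)\le\liminf_{t\to\infty}\mathbb P\big(\max_iW_i(t)>H\big).\tag{3.2}$$
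By (3.1), $\tau<\infty$ almost surely.

Taking $\varepsilon=1/(2N)$ shows also that the long-run fraction of time spent empty is positive. The cycles between successive entrances to the empty state therefore have finite mean. They have a density, because each contains an independent exponential idle period. A regenerative process with these two properties converges in total variation [1, Chapter VI]. ∎

The argument for (3.2) applies to any finite family of PS queues with bounded arrival rates.

## 4. Monotonicity

### 4.1. Timer laws

Fix $\kappa>0$ and a finite measure $\nu$ on $(0,\infty)$ with finite first moment. Put
$$r(y)=\nu((y,\infty)),\qquad v(y)=\kappa\exp\Big(-\int_0^yr(s)\,ds\Big).$$
Give each job a *timer* $y\ge0$. Measured in the amount of service that the job has received, it evolves as follows.

- The timer runs down at unit speed until it reaches zero.
- Marks $z$ arrive at rate $\nu(dz)$ and replace $y$ by $\max(y,z)$.
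- While the timer is zero, the job completes at rate $\kappa$.

Let $S_y$ be the service needed by a job whose timer starts at $y$. We call the law of $S_0$ a *timer law*.

**Lemma 4.1.** *The renewal density of $S_0$ is $v$. The variables $S_y$ can be realized so that they are nondecreasing in $y$ and satisfy $S_y\ge y$. Also*
$$\mathbb ES_y=\frac{1+\int_0^yv}{v(\infty)}.$$

*Proof.* Start the timer at zero and let the mechanism continue after each completion. The timer is zero at completions, so these form a renewal process. The timer is zero at time $a$ exactly when no mark $z$ arriving at a time $s\le a$ has $z>a-s$. This has probability $\exp(-\int_0^ar)$. Thus the renewal density is $v$, and the elementary renewal theorem gives $\mathbb ES_0=1/v(\infty)$.

A timer started at $y$ equals, at time $a$, the maximum of $y-a$ and the timer started at zero. Hence $S_y$ is the first renewal epoch after $y$, and Wald's identity gives its mean. ∎

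**Lemma 4.2 (LC).** *There are timer laws $G_h$, with parameters $\kappa_h,\nu_h,v_h$ and means $1/\mu_h$, such that as $h\downarrow0$*
$$G_h\Rightarrow G,\qquad\mu_h\to\mu,\qquad\kappa_h\to\infty,\qquad\limsup_h\int_0^1v_h<\infty.$$

**Lemma 4.3.** *Suppose $G_h\Rightarrow G$ and $G$ is continuous. Consider the $N$-server system, or a single queue with prescribed rates. The occupancies at time $t$ under $G_h$ converge in law to those under $G$. This holds for every $t$ from the empty state, and for almost every $t$ from any fixed initial law.*

Both lemmas are proved in Appendix A. We fix a sequence $h\downarrow0$ along which the loads are bounded away from one. The laws $G_h$ are uniformly integrable, since they converge together with their means. By Lemma 4.1 and the monotonicity of $v_h$,
$$\mathbb ES_y\le K(1+y)\quad\text{for all }y\text{ and }h.\tag{4.1}$$

### 4.2. The coupling

Under a timer law, we can generate the system by giving each arriving job its own timer, started at zero. Describe a server by its ranked timers $y_1\ge\dots\ge y_n$. Given the past of all timers, the residual sizes are independent and distributed as $S_{y_1},\dots,S_{y_n}$.

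An initial job with prescribed residual size $y$ is represented as a *rigid* job. Its timer starts at $y$ and ignores marks, and the job leaves when the timer reaches zero.

For lists $y,y'$ of lengths $n,n'$, write $y\preceq y'$ if $n\le n'$ and $y_l\le y_l'$ for all $l\le n$. Equivalently, $D(x)\le D'(x)$ for all $x\ge0$, where $D(x)$ and $D'(x)$ count the entries that are at least $x$.

**Proposition 4.1.** *Let $Y$ and $Y'$ be two $N$-server systems with the same timer law, where $Y'$ has no rigid jobs. If $Y_i(0)\preceq Y_i'(0)$ for all $i$, they can be coupled, with the same arrival times and samples, so that $Y_i(t)\preceq Y'_i(t)$ for all $i$ and $t$. The same holds for two type $j$ queues with rates $\alpha_n(t)\le\alpha_n'(t)$.*

*Proof.* Consider a server of capacity $C$ with lists $y\preceq y'$. For the first three mechanisms below we may assume $n\ge1$. They are driven by randomness local to this server.

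*Running down.* Positive timers decrease at speed $C/n$ in $y$ and at the smaller or equal speed $C/n'$ in $y'$. This preserves the order.

*Marks.* A busy server receives marks at total rate $C\nu(dz)$, whatever its occupancy, and each mark hits a uniformly chosen job. Use the same marks in both systems. With a common uniform variable $U\in(0,1]$, let a mark $z$ hit the ranks
$$l=\lceil nU\rceil\le l'=\lceil n'U\rceil .$$
The count $D'(x)$ rises by one exactly when $x\le z$ and $l'>D'(x)$. The count $D(x)$ can rise only by one, and only when $x\le z$ and $l>D(x)$. If $D(x)=D'(x)$ and $D(x)$ rises, then $l'\ge l>D'(x)$, so $D'(x)$ rises too.

*Completions.* A rank $l$ with $y_l'=0$ leaves $y'$ at rate $C\kappa/n'$. If $l>n$, this does not affect the first $n$ entries. If $l\le n$, then $y_l=0$, and rank $l$ leaves $y$ at rate $C\kappa/n\ge C\kappa/n'$. We can therefore remove rank $l$ from $y$ whenever it is removed from $y'$. Departures from $y$ alone, including those of rigid jobs, preserve the order.

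*Arrivals.* Use the same sample and the same random priority for ties. Suppose the job joins $i$ in $Y$ and $i'$ in $Y'$. If $i=i'$, both lists gain a zero. If $i\ne i'$, then $q_i<q_i'$. Otherwise $i$ would beat $i'$ in $Y'$ as well, because $q'_{i'}\ge q_{i'}$. Appending a zero to the strictly shorter list preserves the order, as does appending a zero to $Y'_{i'}$.

For single queues, couple arrivals so that, when the occupancies are equal, every arrival to the first queue is also an arrival to the second. ∎

Compare a system started empty with one started empty at an earlier time. By Proposition 4.1 and Lemma 4.1, both $q_i(t)$ and $W_i(t)$ are stochastically nondecreasing in $t$. Servers of the same type are exchangeable, so (3.1) gives
$$\lim_{H\to\infty}\ \sup_{N,h,i,t}\ \mathbb P(W_i(t)>H)=0\quad\text{from the empty state.}\tag{4.2}$$
By Lemma 4.3, the following facts hold under (LC) as well as for timer laws.

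**(M1)** From the empty state, $q_i(t)$ is stochastically nondecreasing in $t$.

**(M2)** For a single queue started empty, the occupancy at time $t$ is stochastically nondecreasing in the rates $\alpha$.

For the system started empty, define
$$\delta_N(t)=\frac\lambda\mu-\frac1N\sum_iC_{(i)}\mathbb P(q_i(t)>0).$$
This function is nonincreasing by (M1). Its integral over $[0,t]$ is the mean workload per server at time $t$, which is nonnegative. Hence $\delta_N(t)\ge0$ for all $t$.

### 4.3. Comparison with the empty system

We next show that two ordered systems that are idle almost equally often must have almost equal occupancies.

**Proposition 4.2 (LC).** *Let $q$ denote the occupancies of the system started empty. For each $\varepsilon>0$ there is $K_\varepsilon$, independent of $N$, with the following properties.*

(a) *For all $t,T\ge0$ and every set $A$ of servers,*
$$d_{TV}\big(q_A(t+T),q_A(t)\big)\le|A|\,\big(\varepsilon+K_\varepsilon\delta_N(t)\big).$$

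(b) *Let $\tilde q$ denote the occupancies of a system whose servers start independently, with laws depending only on their types, and with $\mathbb E[\tilde q_i(0)+\tilde W_i(0)]\le\bar m$. Then, for every $i$,*
$$\int_0^\infty\big(d_{TV}(\tilde q_i(t),q_i(t))-\varepsilon\big)_+\,dt\le K_\varepsilon\bar m .$$

*Proof.* By Lemma 4.3 and Fatou's lemma, it suffices to prove both bounds for the laws $G_h$, uniformly in $h$.

Take any coupled pair $Y\preceq Y'$ and fix $i$ and $t$. Put $\beta=(1+\Lambda)/C_1$ and
$$I(t)=\int_0^\infty e^{-s}\,\mathbb P\big(q_i(t+s)=0<q_i'(t+s)\big)\,ds .$$
Let $\varphi$ and $\varphi'$ be the conditional means of $e^{-\beta W_i(t)}$ and $e^{-\beta W'_i(t)}$ given the timers. Each is a product with one factor per job. Lemma 4.1 gives
$$\varphi'\le\varphi,\qquad\varphi'\le\varphi\,\mathbb Ee^{-\beta S_0}\ \text{ on }\{q_i(t)<q_i'(t)\}.\tag{4.3}$$
Here $\mathbb Ee^{-\beta S_0}$ is bounded away from one, uniformly in $h$.

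Let $\sigma\le\sigma'$ be the times that the two copies of server $i$ would need, after $t$, to empty if the server were never sampled again. The time to its next sampling is independent of these and is exponential with rate at most $\Lambda$. Therefore
$$I(t)\ge\mathbb E\int_\sigma^{\sigma'}e^{-(1+\Lambda)s}ds\ge\mathbb E\int_\sigma^{\sigma'}e^{-\beta C_{(i)}s}ds=\frac{\mathbb E(\varphi-\varphi')}{\beta C_{(i)}} .$$
Together with (4.3) and Markov's inequality, this gives, for $\eta>0$,
$$\mathbb P(q_i(t)\ne q_i'(t))\le\mathbb P(\varphi<\eta)+KI(t)/\eta,\tag{4.4}$$
$$\mathbb P(\varphi'<\eta)\le\mathbb P(\varphi<2\eta)+KI(t)/\eta.\tag{4.5}$$
If $Y$ starts empty, then $\mathbb P(\varphi<\tfrac12e^{-\beta H})\le2\,\mathbb P(W_i(t)>H)$. By (4.2), we can fix $\eta=\eta(\varepsilon)$ so that in this case
$$\mathbb P(\varphi<2\eta)\le\varepsilon/2\quad\text{for all }N,h,i,t.\tag{4.6}$$

(a) Let $Y$ start empty at time $0$ and let $Y'$ start empty at time $-T$. If $i$ has type $j$, the probability in $I(t)$ equals
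$$\mathbb P(q_i(t+T+s)>0)-\mathbb P(q_i(t+s)>0)\le\frac{\delta_N(t)}{\gamma_jC_j},$$
by (M1) and $\delta_N\ge0$. Apply (4.4) and (4.6), and sum over $i\in A$.

(b) Represent the initial jobs of the given system $\tilde Y$ as rigid jobs. Let $Y'$ start with ordinary jobs that have the same timers. Then $Y'$ dominates both $\tilde Y$ and the system started empty.

In either coupling, the two systems receive the same mean amount of work, and the upper system always has the larger mean workload. The excess work done by the upper system is thus bounded in mean by its initial workload. Writing $\underline q$ for the lower system and using (4.1),
$$\sum_iC_{(i)}\int_0^\infty\mathbb P\big(\underline q_i(t)=0<q'_i(t)\big)\,dt\le\sum_i\mathbb EW_i'(0)\le KN\bar m .$$
Each summand depends only on the type of $i$. So the functions $I^0$ and $\tilde I$ of the two couplings both have integral at most $K\bar m$.

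In both couplings $\mathbb P(\varphi<\eta)\le\mathbb P(\varphi'<\eta)$. Applying (4.5) and (4.6) to the coupling with the empty system bounds this by $\varepsilon/2+KI^0(t)/\eta$. Using (4.4) for each coupling gives
$$d_{TV}(\tilde q_i(t),q_i(t))\le\varepsilon+K\big(I^0(t)+\tilde I(t)\big)/\eta ,$$
and integration proves (b). ∎

## 5. Mean field analysis

### 5.1. Convergence to the mean field

A type $j$ server with $n$ jobs beats a server of type $k\ne j$ exactly when the latter holds at least $[n]_{jk}$ jobs, where
$$[n]_{jk}=\lceil nb_k/b_j\rceil\quad(k<j),\qquad[n]_{jk}=\lfloor nb_k/b_j\rfloor+1\quad(k>j).$$
If the other sampled occupancies are drawn independently from the tails $\mathbf u$, this server receives jobs at rate
$$\lambda_n^{(j)}(\mathbf u)=\frac{\lambda}{\gamma_j}\sum_{l=0}^{d_j-1}\big(u^{(j)}_n\big)^l\big(u^{(j)}_{n+1}\big)^{d_j-1-l}\prod_{k\ne j}\big(u^{(k)}_{[n]_{jk}}\big)^{d_k}.\tag{5.1}$$
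These rates are at most $\Lambda$. They are nondecreasing in $\mathbf u$ and Lipschitz in $\mathbf u$, uniformly in $n$.

Fix initial laws $\xi_1,\dots,\xi_M$ for the server states. Given a measurable path $\mathbf w(\cdot)$ in $\bar{\mathcal U}^M$, run for each $j$ a type $j$ queue from $\xi_j$ with rates $\lambda^{(j)}(\mathbf w(t))$. Let $\Psi\mathbf w(t)$ be the tails of their occupancies at time $t$. The *mean field* $\mathbf u$ is the solution of $\mathbf u=\Psi\mathbf u$, and $\xi_j(t)$ denotes the law of the corresponding type $j$ queue at time $t$.

**Theorem 5.1.** *For any $G$, the mean field exists, is unique, and is the limit of $\Psi^n\mathbf w$ for every $\mathbf w$. Suppose the servers start independently with the laws $\xi_j$. Then $\mathbb E\|\mathbf x_N(t)-\mathbf u(t)\|\to0$, and for each fixed set $A$ the law of $X_A(t)$ converges in total variation to the product of the corresponding laws $\xi_j(t)$. Both limits are uniform on bounded time intervals.*

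This is a standard coupling result in the manner of [15]; compare [4, 17]. Appendix B gives the proof.

### 5.2. Properties of the mean field

An *equilibrium* is a point $\mathbf P\in\bar{\mathcal U}^M$ such that $P_n^{(j)}\to0$ for each $j$ and
$$\lambda^{(j)}_n(\mathbf P)\big(P^{(j)}_n-P^{(j)}_{n+1}\big)=\mu C_j\big(P^{(j)}_{n+1}-P^{(j)}_{n+2}\big),\qquad n\ge0.\tag{5.2}$$
These are equations (4.11) and (4.12) of [12]. They involve $G$ only through $\mu$.

For rates $\alpha$ that are constant in time, put
$$Z_j(\alpha)=\sum_{n\ge0}\prod_{l<n}\frac{\alpha_l}{\mu C_j}.$$
If $Z_j(\alpha)<\infty$, define a law $\Pi_j(\alpha)$ on server states as follows. The probability of occupancy $n$ is proportional to the $n$th term of this sum. Given the occupancy, the residual sizes are independent with density $\mu(1-G(x))$.

Let $\Theta_j(\alpha)\in\bar{\mathcal U}$ be the tail of the occupancy under $\Pi_j(\alpha)$, and set $\Theta_j(\alpha)\equiv1$ if $Z_j(\alpha)=\infty$. By monotone convergence, $\Theta_j$ is continuous along increasing sequences of rates.

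We use the classical insensitivity theorem [19, Theorem 1]: if $\alpha$ is bounded and $Z_j(\alpha)<\infty$, then $\Pi_j(\alpha)$ is stationary for the type $j$ queue with rates $\alpha$. By (3.2), the stationary queue empties almost surely. It is also empty with positive probability, so its regeneration cycles have finite mean. Hence the queue started empty converges to $\Pi_j(\alpha)$.

The next lemma passes from occupancies to full states.

**Lemma 5.1.** *Consider a finite family of independently driven queues with constant rates and finite $Z_j$. Let $\Pi$ be its stationary product law and $\emptyset$ its empty state. Let $R^m$ be copies of this process, with arbitrary initial laws, such that $\mathbb P(R^m(s)=\emptyset)\to\Pi(\emptyset)$ for each $s\le T$. Then*
$$\limsup_md_{TV}(R^m(T),\Pi)\le\mathbb P_\Pi(\tau>T),$$
*where $\tau$ is the hitting time of $\emptyset$. The right side tends to zero as $T\to\infty$.*

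*Proof.* Decompose at the last visit to $\emptyset$. For any initial law and any measurable set $B$,
$$\mathbb P(R(T)\in B,\tau\le T)=\mathbb P(R(T)=\emptyset)\mathbf 1_B(\emptyset)+\int_0^T\mathbb P(R(s)=\emptyset)\,e(T-s,B)\,ds .$$
Here $e(a,B)$ is the exit rate from $\emptyset$ times the probability that an excursion is still in progress and lies in $B$ at age $a$. It is bounded and does not depend on the initial law.

Apply the identity to $R^m$ and to the stationary process. Dominated convergence gives
$$\Pi(B)\le\mathbb P_\Pi(\tau>T)+\mathbb P(R^m(T)\in B)+o(1),$$
uniformly in $B$. The last assertion follows from (3.2). ∎

**Theorem 5.2 (LC).** *There is exactly one equilibrium $\mathbf P$. Put $\Pi_j=\Pi_j(\lambda^{(j)}(\mathbf P))$. If every $\xi_j$ has finite mean occupancy and finite mean workload, then as $t\to\infty$*
$$\|\mathbf u(t)-\mathbf P\|\to0,\qquad d_{TV}(\xi_j(t),\Pi_j)\to0\quad(1\le j\le M).$$

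*Proof.* Let $\mathbf u^0$ be the mean field started empty.

*Step 1: $\mathbf u^0$ increases to an equilibrium.* By (M1) and Theorem 5.1, $\mathbf u^0(t)$ increases coordinatewise to some $\mathbf U$. So $\lambda^{(j)}(\mathbf u^0(t))$ increases to $\alpha^{(j)}=\lambda^{(j)}(\mathbf U)$.

For $s>0$, consider the queue with no arrivals before time $s$ and with rates $\alpha_n^{j,s}=\lambda_n^{(j)}(\mathbf u^0(s))\mathbf 1\{n<s\}$ afterwards. By (M2), it is dominated by the mean field queue, so $U^{(j)}\ge\Theta_j(\alpha^{j,s})$. Letting $s\to\infty$ gives $U^{(j)}\ge\Theta_j(\alpha^{(j)})$.

The reverse inequality follows from (M2) if $Z_j(\alpha^{(j)})<\infty$, and is trivial otherwise. Thus $U^{(j)}=\Theta_j(\alpha^{(j)})$.

Since $\delta_N\ge0$, we have $\sum_j\gamma_jC_jU_1^{(j)}\le\lambda/\mu<\bar C$. Some type $k$ therefore has $U_1^{(k)}<1$. This forces $Z_k(\alpha^{(k)})<\infty$, so $U_n^{(k)}\to0$. For $j\ne k$, (5.1) gives
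$$\alpha_n^{(j)}\le\Lambda U^{(k)}_{[n]_{jk}}\to0,$$
so $Z_j(\alpha^{(j)})<\infty$ as well. Hence $\mathbf U$ is an equilibrium.

*Step 2: uniqueness.* Let $\mathbf P$ be any equilibrium. By (5.2), $P^{(j)}=\Theta_j(\lambda^{(j)}(\mathbf P))$, with $Z_j$ finite. By (M2), the queue started empty with the constant rates $\lambda^{(j)}(\mathbf P)$ increases stochastically to this limit. For empty initial laws, (M2) then shows that $\Psi$ maps paths below $\mathbf P$ to paths below $\mathbf P$. Iterating gives $\mathbf u^0(t)\le\mathbf P$, so $\mathbf U\le\mathbf P$.

List the pairs $(j,n)$ in the order in which the scheme prefers them. Take an initial segment of the list, and let $m_j$ be the number of its pairs of type $j$.

For independent samples from $\mathbf P$, the probability that the winner has type $j$ and occupancy $n$ is $\gamma_j\lambda_n^{(j)}(\mathbf P)(P_n^{(j)}-P_{n+1}^{(j)})/\lambda$. The winner lies outside the segment exactly when, for every $j$, all type $j$ samples are at least $m_j$. Multiplying (5.2) by $\gamma_j$ and summing over the pairs outside the segment gives
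$$\mu\sum_j\gamma_jC_jP^{(j)}_{m_j+1}=\lambda\prod_j\big(P^{(j)}_{m_j}\big)^{d_j}.\tag{5.3}$$
The same identity holds for $\mathbf U$.

Suppose $\mathbf U$ and $\mathbf P$ agree at all $(j,n)$ with $n\le m_j$. Then (5.3) and $\mathbf U\le\mathbf P$ show that they agree at every $(j,m_j+1)$. Induction from the empty segment gives $\mathbf U=\mathbf P$.

*Step 3: other initial laws.* Let $N\to\infty$ in Proposition 4.2(b), using Theorem 5.1 and Fatou's lemma. Since $\mathbf u^0(t)\to\mathbf P$ coordinatewise, we obtain
$$\int_0^\infty\big(|u_n^{(j)}(t)-P_n^{(j)}|-2\varepsilon\big)_+\,dt<\infty\qquad\text{for all }j,n,\varepsilon.$$
Occupancies increase only through arrivals, so $u_n^{(j)}(t+s)\le u_n^{(j)}(t)+\Lambda s$.

If $|u_n^{(j)}(t)-P_n^{(j)}|\ge4\varepsilon$ at a large time $t$, the difference is therefore at least $3\varepsilon$ on an interval of length $\varepsilon/\Lambda$ that begins or ends at $t$. The finite integral rules this out at arbitrarily large times. Thus every coordinate converges. The sequences are nonincreasing in $n$ and $P_n^{(j)}\to0$, so $\|\mathbf u(t)-\mathbf P\|\to0$.

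Finally, fix $T$. On $[t-T,t]$, couple the mean field queue with a queue that has rates $\lambda^{(j)}(\mathbf P)$ and the same state at time $t-T$. They agree throughout the interval with probability tending to one as $t\to\infty$. Also $1-u_1^{(j)}(s)\to\Pi_j(\emptyset)$ as $s\to\infty$. Lemma 5.1, followed by $T\to\infty$, gives $d_{TV}(\xi_j(t),\Pi_j)\to0$. ∎

### 5.3. Propagation of chaos

We can now prove the main theorem. The time $t=\infty$ refers to the stationary system, and we set $\mathbf u^0(\infty)=\mathbf P$.

**Theorem 5.3 (LC).** *Under either scheme, and for every $\rho<1$, the following hold as $N\to\infty$.*

(i) *For the system started empty,*
$$\sup_{t\in[0,\infty]}\mathbb E\|\mathbf x_N(t)-\mathbf u^0(t)\|\to0 .$$
*In particular, $\mathbf x_N(\infty)\to\mathbf P$ in probability.*

(ii) *For a fixed set $A$ with $r_j$ servers of type $j$, the law of $X_A$ under $\pi_N$ converges in total variation to $\bigotimes_j\Pi_j^{\otimes r_j}$.*

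*The limiting law of the stationary occupancies depends on $G$ only through its mean.*

*Proof.* (i) Let $Q_A(t)$ be the law of independent occupancies with the tails $\mathbf u^0(t)$. Proposition 4.2(a) extends to $T=\infty$ by Theorem 3.1. For $t_0\le t\le\infty$ it gives
$$d_{TV}(q_A(t),Q_A(t))\le|A|\big(\varepsilon+K_\varepsilon\delta_N(t_0)\big)+d_{TV}(q_A(t_0),Q_A(t_0))+d_{TV}(Q_A(t_0),Q_A(t)).$$
As $N\to\infty$, the middle term vanishes by Theorem 5.1, and
$$\delta_N(t_0)\to\frac\lambda\mu-\sum_j\gamma_jC_j\,u_1^{0,(j)}(t_0).$$
This limit tends to zero as $t_0\to\infty$, by (5.3) for the empty segment. The last term also tends to zero as $t_0\to\infty$, uniformly in $t\ge t_0$.

Theorem 5.1 handles $t\le t_0$. Letting $N\to\infty$, then $t_0\to\infty$, and then $\varepsilon\to0$, we obtain
$$\sup_{t\in[0,\infty]}d_{TV}(q_A(t),Q_A(t))\to0.\tag{5.4}$$
Apply this to two servers of the same type. By exchangeability, each coordinate of $\mathbf x_N(t)-\mathbf u^0(t)$ tends to zero in mean square, uniformly in $t$. Monotonicity in $n$, together with $u^{0,(j)}_n(t)\le P_n^{(j)}\to0$, gives (i).

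(ii) Run the stationary system on $[0,T]$. As shown in Appendix B, the arrival intensity at a type $j$ server $i$ is within $K(\|\mathbf x_N(t)-\mathbf P\|+1/N)$ of $\lambda^{(j)}_{q_i}(\mathbf P)$.

Couple $X_A$ with independently driven queues that have rates $\lambda^{(j)}(\mathbf P)$ and start from $X_A(0)$. By (i), the two processes agree on $[0,T]$ with probability tending to one. By (5.4), the probability that all servers in $A$ are empty converges to its value under $\bigotimes_j\Pi_j^{\otimes r_j}$. Apply Lemma 5.1 and let $T\to\infty$. ∎

## 6. The mean sojourn time

Convergence in law does not by itself give convergence of means. The next result supplies this without assuming any moment of $G$ beyond the first.

**Theorem 6.1 (LC).** *For every $p\ge1$, we have $\sup_N\max_i\mathbb E_{\pi_N}q_i^p<\infty$. The stationary mean sojourn time $\bar T_N$ satisfies*
$$\lim_{N\to\infty}\bar T_N=\frac1\lambda\sum_{j=1}^M\gamma_j\sum_{n\ge1}P_n^{(j)} .$$

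*Proof.* The moment bound is proved in Appendix C. Little's law gives $\bar T_N=(N\lambda)^{-1}\sum_i\mathbb E_{\pi_N}q_i$. The limit follows from Theorem 5.3(ii) and uniform integrability. ∎

**Remark 6.1.** The point $\mathbf P$ is the equilibrium of the exponential model. Its doubly exponential decay when $\sum_jd_j\ge2$ [12, Proposition 4.3] therefore holds for the limiting occupancies under every law in our class, including those of infinite variance.

## 7. Conclusion

For job sizes with a log-convex density and a finite mean, both schemes are asymptotically insensitive at every load below capacity. Stationary servers become independent, and the exponential model gives the correct limiting occupancy laws and mean sojourn time.

We have not obtained a rate of convergence in the stationary limit. Our limit theorems do not cover general job size laws. In particular, they exclude constant sizes and the power law supported on $[1/2,\infty)$, both of which were simulated in [12].

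## Appendix A

**Proof of Lemma 4.2.** Put $f_n=G(nh)-G((n-1)h)>0$ for $n\ge1$. Log-convexity of $g$ and the Cauchy–Schwarz inequality give $f_{n+1}^2\le f_nf_{n+2}$. Define the renewal sequence
$$a_0=1,\qquad a_n=\sum_{l=1}^nf_la_{n-l}.$$
By a theorem of de Bruijn and Erdős [5], the ratios $a_{n+1}/a_n$ are nondecreasing. We recall the induction.

First, $a_2a_0=f_2+f_1^2\ge a_1^2$. For $n\ge2$, let $c=f_{n+1}/f_n$ and $c_l=cf_l-f_{l+1}$. Then $c_l\ge0$ for $l<n$, and $c_n=0$. For both $m=n-1$ and $m=n$,
$$\frac{a_{m+1}}{a_m}=c+f_1-\sum_{l=1}^{n-1}c_l\frac{a_{m-l}}{a_m}.$$
The induction hypothesis gives $a_{n-l}/a_n\le a_{n-1-l}/a_{n-1}$. Hence $a_{n+1}/a_n\ge a_n/a_{n-1}$.

Being bounded and log-convex, $(a_n)$ is nonincreasing. By the renewal theorem its limit is $1/\mathbb E\lceil S/h\rceil$.

Set $v_h(nh)=a_n/h$ and interpolate $\log v_h$ linearly. The right derivative $r_h=-(\log v_h)'$ is nonnegative, bounded, nonincreasing and integrable. It is therefore the tail of a finite measure $\nu_h$ with finite first moment. This defines a timer law with
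$$\kappa_h=1/h,\qquad\mu_h=v_h(\infty)=\frac1{h\,\mathbb E\lceil S/h\rceil}\to\mu .$$

For $n\ge1$, the integral of $v_h$ over $[(n-1)h,nh]$ lies between $a_n$ and $a_{n-1}$. Since $a_1=G(h)\to0$, the total excess of these integrals over the $a_n$ is at most
$$\int_0^hv_h+a_1=\frac{1-a_1}{\log(1/a_1)}+a_1\to0 .$$
Write $\hat v_h$ and $\hat g$ for Laplace transforms. For each $s>0$ it follows that
$$\lim_h\hat v_h(s)=\lim_h\sum_{n\ge1}a_ne^{-snh}=\lim_h\frac{\mathbb Ee^{-sh\lceil S/h\rceil}}{1-\mathbb Ee^{-sh\lceil S/h\rceil}}=\frac{\hat g(s)}{1-\hat g(s)} .$$
By Lemma 4.1, the transform of $G_h$ is $\hat v_h/(1+\hat v_h)$, so $G_h\Rightarrow G$. Finally, $\int_0^1v_h\le e\,\hat v_h(1)$ stays bounded. ∎

**Proof of Lemma 4.3.** Use the same initial state, potential arrival times and routing randomness for all $h$. Couple the job sizes so that they converge almost surely.

Between arrivals, residual sizes and departure times depend continuously on the residual sizes after the last arrival. Almost surely, no departure under $G$ coincides with a potential arrival. By induction over arrivals, the routing decisions on any bounded interval agree for all small $h$, and the departure times converge.

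The occupancies at time $t$ therefore converge unless $t$ is a departure time under $G$. By Fubini's theorem, this exception has probability zero for almost every $t$. From the empty state it has probability zero for every $t$, because each job's departure time is strictly increasing in its own size and $G$ is continuous. ∎

## Appendix B

**Proof of Theorem 5.1.** Build a queue from a Poisson measure of points $(t,\vartheta,S)$ on $[0,\infty)\times[0,\Lambda]\times(0,\infty)$ with intensity $dt\,d\vartheta\,G(dS)$. A point is admitted as a job of size $S$ when $\vartheta$ is below the current arrival rate.

Two queues built from the same points and the same initial state separate at a rate equal to the difference of their arrival rates. Hence
$$\|\Psi\mathbf w(t)-\Psi\mathbf w'(t)\|\le K\int_0^t\|\mathbf w(s)-\mathbf w'(s)\|\,ds .$$
Picard iteration gives the first assertion.

In the finite system, a type $j$ server $i$ is sampled at rate $\lambda d_j/\gamma_j$. The other sampled occupancies can be coupled with independent draws from $\mathbf x_N$, with failure probability at most $K/N$. So the arrival intensity at $i$ is within $K/N$ of $\lambda^{(j)}_{q_i}(\mathbf x_N)$.

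Build the finite system from these intensities and $N$ independent Poisson measures. Pair each server with a mean field queue that uses the same points and the same initial state. These $N$ queues are independent.

Let $\eta(t)$ be the largest probability that a pair has separated by time $t$. The Dvoretzky–Kiefer–Wolfowitz inequality for the independent queues gives
$$\mathbb E\|\mathbf x_N(t)-\mathbf u(t)\|\le M\eta(t)+KN^{-1/2}.$$
Therefore $\eta(t)\le K\int_0^t(\eta(s)+N^{-1/2})\,ds$. Gronwall's inequality gives $\eta(t)\le e^{Kt}N^{-1/2}$, which proves the remaining assertions. ∎

## Appendix C

**Proof of the moment bound in Theorem 6.1.** We use a Lyapunov function built from powers of tail counts. Functions of this form, with residual sizes in place of timers, appear in [13].

Fix an integer $m\ge2$, put $a=\rho\mu=\lambda/\bar C$, and fix $\mu_0\in(a,\mu)$. For $L>\mu$ let $c=(1-a/L)^{m-1}$. As $L\to\infty$,
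$$L-c(L-\mu_0)\to(m-1)a+\mu_0>ma .$$
Fix $L$ and $\delta>0$ such that $L-c(L-\mu_0)\ge ma+\delta$. Consider $h$ so small that $\mu_0\le\mu_h<L<\kappa_h$. We drop the subscript $h$ from $\kappa$, $r$ and $v$. Define the continuous function
$$F(v)=\begin{cases}v,&v\ge L,\\ c\,v\,(1-a/v)^{1-m},&\mu_0\le v\le L.\end{cases}$$
For a server with $q$ jobs, let $n(y)$ be the number of its timers that exceed $y$, and put
$$V=q^m+\int_0^\infty n(y)^mF(v(y))\,dy .$$

*Drift due to service.* Suppose $q\ge1$ and the capacity is $C$. We have $v'=-rv$ and $F(v(0))=\kappa$. Running down, completions and marks together give $V$ the drift $(C/q)\mathcal D$, where
$$\begin{aligned}\mathcal D={}&-\kappa\,n(0)^m-\kappa\,(q-n(0))\big(q^m-(q-1)^m\big)\\&+\int_0^\infty r\Big[vF'(v)\,n^m+F(v)(q-n)\big((n+1)^m-n^m\big)\Big]dy .\end{aligned}$$
For integers $0\le n\le q$, convexity gives
$$(q-n)\big((n+1)^m-n^m\big)\le q^m-n^m\le(q-n)\big(q^m-(q-1)^m\big).$$
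Thus the first line of $\mathcal D$ is at most $-\kappa q^m$. Where $v>L$, the bracket is at most $vq^m$. Since $rv=-v'$, this region contributes at most $(\kappa-L)q^m$.

Where $v<L$, put $s=1-a/v$. Then $vF'(v)=F(v)\,(m-(m-1)/s)$, and the bracket is at most
$$F(v)\Big[mqn^{m-1}-\frac{m-1}{s}\,n^m+2^mq^{m-1}\Big].$$
The sum of the first two terms is largest at $n=sq$, where it equals $s^{m-1}q^m$. The bracket is therefore at most $cvq^m+Kvq^{m-1}$. This region contributes at most $c(L-\mu_h)q^m+Kq^{m-1}$.

Adding the three bounds, the terms in $\kappa$ cancel. Uniformly in $h$,
$$\mathcal D\le-(ma+\delta)q^m+Kq^{m-1}.\tag{C.1}$$

*Drift due to arrivals.* Let $\mathcal V=\sum_ib_{(i)}^{1-m}V_i$ and $z_i=q_i/b_{(i)}$. An arriving job has timer zero, so an arrival at $i$ raises $\mathcal V$ by at most $m(z_i+1)^{m-1}$.

The chosen server minimizes $z_i$ in the sample. The mean increase is thus no larger than if we chose type $j$ with probability $\gamma_jC_j/\bar C$ and then a uniformly chosen sampled server of that type. So arrivals contribute a drift of at most
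$$ma\sum_iC_{(i)}(z_i+1)^{m-1}.$$
Together with (C.1), the total drift of $\mathcal V$ is at most
$$KN-\frac{\delta C_1}2\sum_iz_i^{m-1}.$$

Start the system empty. Dynkin's formula, with localization and $\mathcal V\ge0$, gives
$$\frac1T\int_0^T\frac1N\sum_i\mathbb E\,q_i(t)^{m-1}\,dt\le K,$$
uniformly in $N$, $T$ and $h$. Let $h\to0$ using Lemma 4.3, and then $T\to\infty$ using Theorem 3.1, applying Fatou's lemma each time. Exchangeability within types gives $\mathbb E_{\pi_N}q_i^{m-1}\le K$ for every $i$. ∎
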